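# A Direct Proof of Lossless Linear Compression for Gaussian Data with Fixed Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the compression theorem of Heavens, Jimenez and Lahav. The theorem concerns Gaussian data whose mean depends on $M$ parameters and whose covariance is fixed and non-singular. It states that $M$ recursively defined linear combinations have the same Fisher matrix as the whole dataset, at the fiducial model used to construct them. The proof rearranges the recursion and multiplies the result by the transposed matrix of weights. It uses no induction, orthogonality, projection, information inequality or inverse of the Fisher matrix. It therefore applies unchanged to degenerate parameters and to weights that have not been orthogonalised.

## 1 Introduction

A large dataset is often wanted only for what it says about a few parameters, and it is natural to ask whether a few numbers could say as much. For Gaussian data with fixed covariance, Tegmark, Taylor & Heavens (1997; hereafter TTH) found one linear combination that retains the Fisher information on one parameter. Heavens, Jimenez & Lahav (2000; hereafter HJL) constructed $M$ combinations that retain the whole Fisher matrix for $M$ parameters, at a chosen fiducial model. Their method is now called MOPED.

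HJL's proof, to which the recent guide of Pyne et al. (2026) still refers, is an induction on the contributions of the individual compressed numbers. The simplest later argument we know goes through the score (Alsing & Wandelt 2018). It shows that a different statistic is lossless, and then transfers the conclusion to the MOPED numbers.

The aim of this paper is to do without both the induction and the transfer. Computing a Fisher matrix amounts to solving a linear system, and the definition of the MOPED weights already exhibits the solution, for the full and the compressed data alike. The condition on the weights that makes this work is not new: it is the criterion of Baksalary & Kala (1981) for preserving best linear unbiased estimators. Our contribution is its direct use, and we prove everything the theorem needs.

Section 2 describes the method and states the theorem, which is proved in the Appendix. Section 3 considers what remains true when the hypotheses are relaxed, and Section 4 gives an example. Section 5 compares the proof with the other short ones.

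## 2 Method

Let $\mathbf x$ be a Gaussian vector of $N$ data. Its mean $\boldsymbol\mu$ is a twice differentiable function of parameters $\theta_1,\dots,\theta_M$, and need not be linear in them. Its covariance $\mathbf C$ is positive definite and independent of the parameters. Then

$$
\ln\mathcal L=\text{constant}-\tfrac12(\mathbf x-\boldsymbol\mu)^t\mathbf C^{-1}(\mathbf x-\boldsymbol\mu).
$$

Writing parameter derivatives with a comma, we have

$$
-(\ln\mathcal L)_{,\alpha\beta}
=\boldsymbol\mu_{,\alpha}^t\mathbf C^{-1}\boldsymbol\mu_{,\beta}
-\boldsymbol\mu_{,\alpha\beta}^t\mathbf C^{-1}(\mathbf x-\boldsymbol\mu).
$$

The Fisher matrix is the expectation of this expression, and the last term has mean zero. If $\mathbf D$ is the $N\times M$ matrix with columns $\boldsymbol\mu_{,\alpha}$, it follows that

$$
\mathbf F^x=\mathbf D^t\mathbf C^{-1}\mathbf D. \tag{1}
$$

### 2.1 Fiducial model

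A linear compression replaces $\mathbf x$ by numbers $y_m=\mathbf b_m^t\mathbf x$. The weights $\mathbf b_m$ are chosen at a fiducial point $\theta_*$ and then held fixed. As in HJL, derivatives and Fisher matrices are evaluated at $\theta_*$, and *lossless* means that the Fisher matrix $\mathbf F^y$ of the compressed numbers equals $\mathbf F^x$ there.

If one weight is a linear combination of the others, its $y_m$ is the same fixed combination of the other numbers. The likelihood of the compressed data is then, as usual, that of the numbers left when such redundant ones are deleted.

### 2.2 Estimation of many parameters

The MOPED weights (HJL, equations 11 and 14) are defined for $m=1,\dots,M$ by

$$
\mathbf b_m=\frac1{d_m}\Big[\mathbf C^{-1}\boldsymbol\mu_{,m}
-\sum_{q<m}(\boldsymbol\mu_{,m}^t\mathbf b_q)\,\mathbf b_q\Big], \tag{2}
$$

where $d_m=\sqrt{R_m}$ and

$$
R_m=\boldsymbol\mu_{,m}^t\mathbf C^{-1}\boldsymbol\mu_{,m}-\sum_{q<m}(\boldsymbol\mu_{,m}^t\mathbf b_q)^2 .
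$$

HJL's formula presupposes $R_m>0$. If this fails we put $d_m=1$, so that the weights are always defined.

#### 2.2.1 The compression is lossless

> **Theorem.** Let $\mathbf x$ be Gaussian, with a twice differentiable mean and a positive definite covariance independent of the parameters. For any $M$, the numbers $y_m=\mathbf b_m^t\mathbf x$, with the weights (2) computed at $\theta_*$, satisfy $\mathbf F^y=\mathbf F^x$ at $\theta_*$. The same is true of any finite set of fixed weights whose span contains $\mathbf C^{-1}\boldsymbol\mu_{,1},\dots,\mathbf C^{-1}\boldsymbol\mu_{,M}$.

The first assertion is HJL's theorem, with degenerate parameters also allowed. The Appendix proves both assertions from (1) and (2) alone.

#### 2.2.2 Correlations of the compressed numbers

The MOPED numbers are also uncorrelated. The proof of the theorem does not use this property, but we record the usual Gram–Schmidt check for completeness.

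Suppose the weights before $\mathbf b_m$ are orthogonal in the metric $\mathbf C$, each being zero or of unit length. Let $\mathbf v$ be the bracket in (2). Substitution gives $\mathbf b_q^t\mathbf C\mathbf v=0$ for $q<m$, and hence $\mathbf v^t\mathbf C\mathbf v=\boldsymbol\mu_{,m}^t\mathbf v=R_m$. So $\mathbf b_m$ is orthogonal to its predecessors. It has unit length if $R_m>0$, and is zero otherwise.

The numbers with non-zero weights thus have the identity as their covariance. By (1), our $\mathbf F^y_{\alpha\beta}$ is therefore the sum $\sum_m(\mathbf b_m^t\boldsymbol\mu_{,\alpha})(\mathbf b_m^t\boldsymbol\mu_{,\beta})$ studied by HJL.

## 3 The general case

Suppose first that the weights are arbitrary, as they effectively are when the fiducial model is wrong. Take them to be the independent columns of a matrix $\mathbf B$, and put

$$
\mathbf A=(\mathbf B^t\mathbf C\mathbf B)^{-1}\mathbf B^t\mathbf D,
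\qquad
\mathbf E=\mathbf C^{-1}\mathbf D-\mathbf B\mathbf A .
$$

Applying (1) to $\mathbf y=\mathbf B^t\mathbf x$ shows that $\mathbf D^t\mathbf B\mathbf A$, its transpose, and $\mathbf A^t\mathbf B^t\mathbf C\mathbf B\mathbf A$ all equal $\mathbf F^y$. Expanding $\mathbf E^t\mathbf C\mathbf E$ then gives

$$
\mathbf F^x-\mathbf F^y=\mathbf E^t\mathbf C\mathbf E. \tag{3}
$$

This is a form of the known projection formula (e.g. Pakrooh et al. 2015). The right side vanishes only if $\mathbf E=0$, so the span condition in the theorem is necessary as well as sufficient.

The restriction to the fiducial point cannot in general be removed. For $\boldsymbol\mu=(\cos\theta,\sin\theta)^t$, $\mathbf C=\mathbf I$ and $\theta_*=0$, the weight is $(0,1)^t$. At a general $\theta$ the full information is $1$, while the compressed information is $\cos^2\theta$.

Suppose next that $\mathbf C$ depends on the parameters. Element $(\alpha,\beta)$ of (1) then acquires the extra term $\frac12\mathrm{Tr}(\mathbf C^{-1}\mathbf C_{,\alpha}\mathbf C^{-1}\mathbf C_{,\beta})$ (TTH, equation 15). The algebra in the Appendix involves only matrices evaluated at $\theta_*$, so it still shows that the term (1) is preserved there. Any loss at $\theta_*$ lies in the trace term.

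## 4 A worked example: a straight line

Take three pixels, with $\mathbf C=\mathbf I$ and $\boldsymbol\mu=\theta_1(1,1,1)^t+\theta_2(0,1,2)^t$. Then

$$
\mathbf F^x=\begin{pmatrix}3&3\\3&5\end{pmatrix}.
$$

The MOPED weights are $(1,1,1)^t/\sqrt3$ and $(-1,0,1)^t/\sqrt2$. To see that the coefficients in (2) are immaterial, omit the normalisation and subtract the wrong multiple of the first weight:

$$
\mathbf b_1=(1,1,1)^t,\qquad \mathbf b_2=\boldsymbol\mu_{,2}-2\mathbf b_1=(-2,-1,0)^t .
$$

In the notation of the Appendix,

$$
\mathbf A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
\mathbf C_y=\begin{pmatrix}3&-3\\-3&5\end{pmatrix},\qquad
\mathbf D_y=\begin{pmatrix}3&3\\-3&-1\end{pmatrix}=\mathbf C_y\mathbf A .
$$

The two compressed numbers are now strongly correlated, yet $\mathbf F^y=\mathbf D_y^t\mathbf A=\mathbf F^x$.

## 5 Comparison with other proofs

The closest earlier argument is the one through the score. Alsing & Wandelt (2018) treat general likelihoods by means of the information inequality, and recover MOPED by a linear change of statistic (their footnote 2). For Gaussian data the inequality can be avoided, and the argument then has three steps.

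1. The statistic $\mathbf s=\mathbf D^t\mathbf C^{-1}\mathbf x$ has both covariance and mean gradient equal to $\mathbf F^x$. Its Fisher matrix is therefore $\mathbf F^x(\mathbf F^x)^{-1}\mathbf F^x=\mathbf F^x$. See, for example, Sugiyama & Park (2025), equations A2–A3, with exact covariances.
2. Rearranging (2) expresses $\mathbf s$ as a linear function of $\mathbf y$, and one checks that this function is invertible.
3. A second calculation shows that an invertible linear change of statistic preserves the Fisher matrix.

Tegmark (1997) had used the same strategy for microwave background maps. Our proof keeps the rearrangement in step 2, and follows it with one calculation no longer than step 1. The auxiliary statistic, the invertibility of the change of statistic, and step 3 all disappear. So does the inverse of $\mathbf F^x$, which does not exist for degenerate parameters. The score argument, on the other hand, extends to non-Gaussian likelihoods, which we do not treat.

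A second route is geometric. After whitening the data, the compressed Fisher matrix is $\mathbf G^t\mathbf P\mathbf G$, where $\mathbf G$ holds the whitened gradients and $\mathbf P$ is an orthogonal projector (e.g. Pakrooh et al. 2015). The same rearrangement of (2) places the columns of $\mathbf G$ in the range of $\mathbf P$. Alternatively, one can prove orthonormality as in Section 2.2.2 and apply Parseval's identity. Our calculation is the algebraic core of these arguments, without first setting up the whitening, the projector or the orthonormal basis.

The ingredients are classical. For a linear mean and non-singular covariance, equation (A1) below is the Baksalary–Kala criterion. Multiplying it by $\mathbf B^t$ is the familiar reason why a Galerkin approximation is exact when the true solution lies in the trial space. We do not know of an earlier proof of HJL's theorem in this direct form, although so elementary an argument may have been noticed before.

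## 6 Discussion

For Gaussian data with fixed, non-singular covariance, MOPED is lossless at the fiducial model because the span of its weights contains the vectors $\mathbf C^{-1}\boldsymbol\mu_{,m}$. This is visible in their definition. The particular coefficients in (2) serve a separate purpose, which is to make the compressed likelihood factorise. They can be replaced by any others, with non-zero denominators, and no Fisher information is lost provided that the actual covariance of the compressed numbers is used.

## Appendix

Here we prove the theorem. Multiplying (2) by $d_m$ and moving the sum across shows that each $\mathbf C^{-1}\boldsymbol\mu_{,m}$ lies in the span of the weights. This is the only property of the weights that we use.

Delete any redundant weights (Section 2.1), which leaves the span unchanged, and let the rest be the columns of $\mathbf B$. (If none remain, then $\mathbf D=0$ and both Fisher matrices vanish.) The span property says that $\mathbf C^{-1}\mathbf D=\mathbf B\mathbf A$ for some matrix $\mathbf A$, that is,

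$$
\mathbf D=\mathbf C\mathbf B\mathbf A. \tag{A1}
$$

The vector $\mathbf y=\mathbf B^t\mathbf x$ is Gaussian, with mean gradient $\mathbf D_y=\mathbf B^t\mathbf D$ and fixed covariance $\mathbf C_y=\mathbf B^t\mathbf C\mathbf B$. This covariance is positive definite because the columns of $\mathbf B$ are independent.

Multiplying (A1) on the left by $\mathbf B^t$ gives $\mathbf D_y=\mathbf C_y\mathbf A$. Hence, by (1) applied to $\mathbf y$ and to $\mathbf x$,

$$
\mathbf F^y=\mathbf D_y^t\,\mathbf C_y^{-1}\mathbf D_y
=\mathbf D^t\mathbf B\,\mathbf A
=\mathbf D^t\mathbf C^{-1}\mathbf D
=\mathbf F^x. \qquad\blacksquare
$$
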